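\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\floatname{algorithm}{Protocol}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Val}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Unknown Loss Functions in Multiclass Prediction\\ with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction with expert advice when one sequence of probability forecasts must compete with $N$ experts under every proper loss function from an infinite class. For two outcomes, regret of about $T^{1/3}$ after $T$ steps is known to be attainable for all mixable proper loss functions at once. We settle the case of $d+1\ge3$ outcomes. For the mixable class the regret becomes linear in $T$, even with two experts. For proper loss functions with $s$ bounded derivatives, the minimax regret is, up to constant factors, $\min(T,\ln N)$ plus $T^{1-s/d}$, $\sqrt{T\ln T}$, or $T^{d/(d+2s)}$, according as $2s$ is less than, equal to, or greater than~$d$. We also find the minimax regret for the strongly proper ones; it is bounded in $T$ exactly when $s>1+d/2$. All the upper bounds are attained by one deterministic strategy, which knows neither $s$ nor~$T$.
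\end{abstract}

\section{Introduction}

In prediction with expert advice, Learner sees the forecasts of $N$ experts before making his own, and tries to keep his cumulative loss close to that of the best expert; see~\cite{CBL}. The difference between the two losses is his regret. For mixable loss functions, such as the logarithmic and Brier losses, the regret can be kept below a multiple of $\ln N$ for any number $T$ of steps~\cite{Vovk}. To achieve this, Learner is told the loss function. A published forecast, however, has many users. Each judges it by the consequences of their own decisions, that is, by their own proper loss function. How much of the constant regret bound survives when the loss function is unknown?

For finitely many loss functions, nearly all of it does. The method of defensive forecasting handles $m$ continuous mixable proper loss functions with regret $O(\ln(mN))$~\cite{CKZV,CV}. Infinite classes have been studied under the name of omniprediction~\cite{GKRSW,GJRR,OKK}, mostly for two outcomes. The result closest to our subject is due to Liu, Luo, and Ratliff~\cite{LLR}. They give a binary forecaster with regret $\tilde O(T^{1/3}(\ln N)^{2/3}/\eta)$ for all $\eta$-mixable proper loss functions simultaneously, using the description of a binary loss function by a scalar weight function.

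Less is known for more outcomes. Upper bounds for multiclass omniprediction under various assumptions are given in~\cite{LRS,HTY}. When the experts are constant forecasts, the problem is called U-calibration~\cite{KLST,FLMS}, and regret $O(\ln T)$ is attainable for all Lipschitz proper loss functions~\cite{LSS}. For arbitrary experts and $d+1$ outcomes, one can apply the bound for finite classes to a net of the proper loss functions with $s$ bounded derivatives, which gives $O(\ln N+T^{d/(d+s)})$. To our knowledge, the minimax regret has not been determined for these classes, or for the class of all mixable proper loss functions, for any $d\ge2$.

In this paper we determine it for every $d\ge2$ and every integer $s\ge1$. For the mixable class it is linear in $T$, so the theorem of~\cite{LLR} has no analogue for three outcomes. For proper loss functions with $s$ bounded derivatives it is of order $\min(T,\ln N)+\rho_s(T)$, where
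\begin{equation}\label{eq:rho}
\rho_s(T)=
\begin{cases}
T^{1-s/d}&\text{if }2s<d,\\
\sqrt{T\ln T}&\text{if }2s=d,\\
T^{d/(d+2s)}&\text{if }2s>d.
\end{cases}
\end{equation}
Each of these loss functions is mixable, so $\rho_s(T)$ is entirely the price of not knowing which one is used. If the loss functions are also strongly proper, $\rho_s$ is replaced by $\rho_s^*$, where $\rho_1^*=\rho_1$ and, for $s\ge2$,
\begin{equation}\label{eq:rhostar}
\rho^*_s(T)=
\begin{cases}
T^{1-2(s-1)/d}&\text{if }2(s-1)<d,\\
\ln T&\text{if }2(s-1)=d,\\
1&\text{if }2(s-1)>d.
\end{cases}
\end{equation}
For example, with three outcomes and $s=1,2,3$ the price is $\sqrt{T\ln T}$, $T^{1/3}$, $T^{1/4}$ in general, and $\sqrt{T\ln T}$, $\ln T$, $1$ in the strongly proper case.

Section~\ref{sec:game} defines the game and the classes of loss functions. Section~\ref{sec:mix} proves the linear lower bound (Theorem~\ref{thm:mix}). Section~\ref{sec:upper} constructs a strategy attaining all the upper bounds (Theorem~\ref{thm:upper}). From~\cite{CKZV,CV} we take Levin's lemma and the device of mixing supermartingales that belong to different loss functions. We mix over Gaussian random fields and estimate the mixture by a change of measure, in the manner of Kakade and Ng~\cite{KN}.

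Section~\ref{sec:lower} proves the matching lower bounds (Theorem~\ref{thm:main}). The exponents in~\eqref{eq:rho} are those of online nonparametric regression~\cite{RS}, although here two experts suffice to produce them. The logarithms in the borderline cases arise as in the optimal matching theorem of Ajtai, Koml\'os, and Tusn\'ady~\cite{AKT}. We adapt their stopping argument for the lower bound; for the Fourier approach to the upper bound, compare~\cite{BL}. Two technical lemmas are proved in the Appendix.

\section{Games of Prediction with an Unknown Loss Function}
\label{sec:game}

Fix $d\ge2$. The set of outcomes is $\Omega=\{0,e_1,\dots,e_d\}\subset\RR^d$, where $e_i$ are the standard basis vectors. A distribution on $\Omega$ is determined by its mean, so a \emph{forecast} is a point $p$ of the simplex $D$ spanned by $\Omega$. We write $p(\omega)$ for the probability of $\omega$ and $\E_p$ for the expectation over $\omega$ under~$p$. The Euclidean norm is denoted by $|\cdot|$; the diameter of $D$ is $\sqrt2$.

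The pool of experts $\Theta$ is finite or countable. The players follow Protocol~\ref{prot}, in which no loss function appears.

\begin{algorithm}[ht]
\caption{Prediction with an Unknown Loss Function}
\label{prot}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE Each Expert $\theta\in\Theta$ gives a forecast $f_t^\theta\in D$.
\STATE Learner gives a forecast $p_t\in D$.
\STATE Reality chooses an outcome $\omega_t\in\Omega$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{regret} to Expert $\theta$ under a loss function $\lambda\colon D\times\Omega\to\RR$ is
$$
R_T(\lambda,\theta)=\sum_{t=1}^T\bigl(\lambda(p_t,\omega_t)-\lambda(f_t^\theta,\omega_t)\bigr).
$$
For a class $\LL$ of loss functions and $N=|\Theta|$, the \emph{minimax regret} is
$$
\Val(\LL,N,T)=\inf\,\sup\,\E\,R_T(\lambda,\theta).
$$
The infimum is over Learner's randomized strategies, and the expectation is over his random bits. The supremum is over $\lambda\in\LL$, $\theta\in\Theta$, and all sequences of the opponents' moves fixed in advance. Our upper bounds hold for a deterministic strategy on every play. The results therefore remain true if the opponents are adaptive and $\lambda$ is chosen after the game.

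A loss function is \emph{proper} if $\E_p\lambda(p,\omega)\le\E_p\lambda(f,\omega)$ for all $p,f\in D$. It is \emph{$\eta$-mixable} if for any $f_1,\dots,f_m\in D$ and any weights $w_j\ge0$ summing to~$1$ there is $p\in D$ such that $\e^{-\eta\lambda(p,\omega)}\ge\sum_jw_j\e^{-\eta\lambda(f_j,\omega)}$ for all $\omega$. Let $\LL_{\mathrm{mix}}$ be the class of $1$-mixable proper loss functions with values in $[-1,1]$.

For a continuously differentiable function $\phi$ on $D$, put
\begin{align*}
\lambda_\phi(p,\omega)&=-\phi(p)-\ip{\nabla\phi(p)}{\omega-p},\\
B_\phi(p,f)&=\phi(p)-\phi(f)-\ip{\nabla\phi(f)}{p-f}.
\end{align*}
Both expressions are linear in $\phi$, and direct substitution gives
\begin{equation}\label{eq:identity}
\lambda_\phi(p,\omega)-\lambda_\phi(f,\omega)
=\ip{\nabla\phi(f)-\nabla\phi(p)}{\omega-p}-B_\phi(p,f).
\end{equation}
(This decomposition is standard in omniprediction; cf.~\cite{GHKRW}.) If $\phi$ is convex, then $B_\phi\ge0$ and $\lambda_\phi$ is proper. Conversely, every continuous proper loss function $\lambda$ equals $\lambda_\phi$ for a convex $\phi$ with $\partial_i\phi(p)=\lambda(p,0)-\lambda(p,e_i)$~\cite{Savage}.

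For an integer $s\ge1$, let $\LL_s$ consist of all $\lambda_\phi$ such that $\phi$ is convex and its (weak) partial derivatives of orders $2,\dots,s+1$ are at most $1$ in absolute value. Up to scaling, these are the proper loss functions with $s$ bounded derivatives in~$p$. In particular, $s=1$ gives the Lipschitz ones. For $\kappa\in(0,1)$, let $\LL_{s,\kappa}$ be the subclass of \emph{strongly proper} loss functions, those for which all eigenvalues of $\nabla^2\phi$ are at least $\kappa$. They satisfy $B_\phi(p,f)\ge\kappa|p-f|^2/2$.

The letters $c$ and $C$ denote positive constants whose values may change from line to line. They depend only on $d$, on $s$, and, in statements about $\LL_{s,\kappa}$, on~$\kappa$. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{Mixable Loss Functions and Markets}
\label{sec:mix}

The loss functions in this section are those of log-optimal investors. An \emph{asset} is a vector in $[1/2,2]^\Omega$, which lists its payoff for each outcome. A \emph{market} is a finite set of assets, and a \emph{portfolio} is a convex combination of them. For each forecast $p$, choose a portfolio $x^p$ maximizing $\E_p\ln x(\omega)$, and put $\lambda(p,\omega)=-\ln x^p(\omega)$. By concavity, a portfolio $x$ is optimal for $p$ if and only if
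\begin{equation}\label{eq:kkt}
\E_p\bigl(a(\omega)/x(\omega)\bigr)\le1\quad\text{for every asset }a.
\end{equation}
Equality then holds for every asset that has positive weight in~$x$.

\begin{lemma}\label{lem:market}
The loss function of any market belongs to $\LL_{\mathrm{mix}}$.
\end{lemma}
\begin{proof}
It is proper and bounded by construction. A mixture $\sum_jw_jx^{f_j}$ is a portfolio, so it is dominated coordinatewise by a Pareto optimal portfolio~$x$. Every Pareto optimal point of a polytope maximizes over it a linear functional with strictly positive coefficients $v(\omega)$~\cite{Isermann}. Let $p(\omega)$ be proportional to $v(\omega)x(\omega)$. Then~\eqref{eq:kkt} holds. Since $p$ has full support, the optimal portfolio is unique, and so $x=x^p$.
\end{proof}

\begin{theorem}\label{thm:mix}
If there are at least three outcomes, then
$$
\Val(\LL_{\mathrm{mix}},2,T)\ge T/20\quad\text{for all }T.
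$$
If there are at least four, this holds even for two experts whose forecasts are known to Learner in advance and give every outcome probability at least $cT^{-2}$.
\end{theorem}
\begin{proof}
In this proof the outcomes are labelled $1,2,3,\dots$. It suffices to treat three and four outcomes: the last outcome can be split into several with equal payoffs, among which the experts divide its probability evenly.

Reality draws $\omega_1,\dots,\omega_T$ independently and uniformly from $\{1,2\}$. We will define two markets, depending on the whole sequence, and compare Learner with Expert~$i$ in market~$i$. On the outcomes $(1,2)$, each asset pays either $(1,1)$ (type~$0$) or $(5/4,1/2)$ (type~$1$). A portfolio therefore pays $(1+\xi/4,\,1-\xi/2)$, where $\xi$ is the total weight of type~$1$. Among the optimal portfolios for $p$ in market $i$ we choose one with the least $\xi$, and denote this value by $\xi^i(p)$. We will ensure two properties.
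\begin{itemize}
\item[(a)] $\xi^i(f_t^i)$ equals $1$ if $\omega_t=1$ and $0$ if $\omega_t=2$.
\item[(b)] For any $t$, any $p$, and any values of the outcomes other than $\omega_t$, there is $i$ such that changing $\omega_t$ changes $\xi^i(p)$ by at most $0.01$.
\end{itemize}

These properties imply the theorem. By~(a), each expert gets the largest possible payoff at every step, so both regret increments are non-negative. Fix Learner's random bits and the outcomes other than $\omega_t$; this fixes $p_t$. Take $i$ from~(b), and let $\xi'$ and $\xi''$ be the values of $\xi^i(p_t)$ for $\omega_t=1$ and $\omega_t=2$. Learner's expected log payoff in market $i$ is at most $\xi'/8-\xi''/4\le0.01/8$, while that of Expert~$i$ is $\frac12\ln\frac54>0.11$. The sum of the two regrets thus has expectation at least $T/10$. Hence for some outcome sequence and some $i$ the expected regret is at least $T/20$.

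\emph{Three outcomes.} Consider the market with assets $(1,1,1)$ and $(5/4,1/2,1+\tau)$, where $0<\tau\le1$. The derivative of the expected log payoff with respect to $\xi$ is
\begin{equation}\label{eq:deriv}
\frac{p(1)}{4+\xi}-\frac{p(2)}{2-\xi}+\frac{\tau p(3)}{1+\tau\xi}.
\end{equation}
Put $u=(p(1)+p(2))/p(3)\in[0,\infty]$. Evaluating~\eqref{eq:deriv} at $1$ and $0$ shows that the optimal $\xi$ is $1$ if $\tau\ge2u$, and is $0$ if $p(1)=p(2)$ and $\tau\le u/8$. The sum of the first two terms of~\eqref{eq:deriv} has derivative at most $-(p(1)+p(2))/25$, and the third term lies in $[0,\tau p(3)]$. So for $u>0$ the optimal $\xi$ is within $25\tau/u$ of its value for $\tau=0$.

The experts locate $\tau$ by bisection, as in the usual lower bound for learning thresholds~\cite{Littlestone}. Let $\sigma_t=-1$ if $\omega_t=1$ and $\sigma_t=1$ if $\omega_t=2$. With $\mu=8^{-2^{T+1}}$, define for $t=1,\dots,T+1$
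$$
m_t=2^T+\sum_{j<t}\sigma_j2^{T-j},\qquad
u_t^1=8^{-m_t},\qquad u_t^2=10^{-4}\mu\,8^{-m_t}.
$$
At step $t$, Expert $i$ gives the forecast with $p(1)=p(2)$ and $u=u_t^i$, which depends only on the past. Market $i$ has parameter $\tau^i=u_{T+1}^i$. The integer $m_{T+1}-m_t$ is non-zero and has the sign of $\sigma_t$, which gives~(a). Since $1\le m_{T+1}<2^{T+1}$, we always have $\tau^1\ge8\mu$ and $\tau^2\le10^{-4}\mu$. If a forecast $p$ has $u\le\mu$, then $\xi^1(p)=1$. Otherwise $\xi^2(p)$ is within $0.0025$ of a number depending only on~$p$. This gives~(b).

\emph{Four outcomes.} Let $h=\pi/(60T)$. Each market has $10T$ assets, and on the outcomes $(3,4)$ asset $j$ pays $(\cos\alpha_j,\sin\alpha_j)$, where $\alpha_j=\pi/6+jh$. Divide the assets into $2T$ consecutive blocks of five, with types $(0,1,*,1,0)$, and label the blocks by the pairs $(i,t)$. In market $i$, the middle asset of block $(i,t)$ has type $1$ if $\omega_t=1$. All other middle assets have type~$0$.

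Put $z=1-\cos h$, and let $\alpha$ be the angle of the middle asset of block $(i,t)$. At step $t$, Expert $i$ gives the probabilities
$$
\bigl(z/2,\ z/2,\ (1-z)\cos^2\alpha,\ (1-z)\sin^2\alpha\bigr).
$$
For this forecast, with $x$ the middle asset and $a$ any other asset, the left-hand side of~\eqref{eq:kkt} is at most $1.4z+(1-z)^2\le1$. This gives~(a).

To check~(b), we may assume $p(3)+p(4)>0$, since otherwise $\xi^i(p)$ depends only on~$p$. Suppose that an optimal portfolio $x$ gives positive weight to a middle asset with angle $\alpha$. Let $\vartheta$ be the polar angle of the vector $(p(3)/x(3),\,p(4)/x(4))$. By~\eqref{eq:kkt}, every asset with positive weight is closest in angle to $\vartheta$ among the assets of its type. Hence $|\vartheta-\alpha|\le h$, and all assets with positive weight lie in the same block. Therefore
$$
\frac{p(4)}{p(3)}=\frac{x(4)}{x(3)}\tan\vartheta\in\bigl[\tan^2(\alpha-2h),\ \tan^2(\alpha+2h)\bigr].
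$$
These intervals are disjoint for different blocks, so for some $i$ the interval of block $(i,t)$ does not contain $p(4)/p(3)$. For this $i$ and either value of $\omega_t$, the optimal portfolios in market $i$ are exactly those of the market with the middle asset of block $(i,t)$ deleted. Thus $\xi^i(p)$ does not depend on~$\omega_t$.
\end{proof}

\section{Supermartingales and Smooth Loss Functions}
\label{sec:upper}

By~\eqref{eq:identity}, a step's regret is the gain from a fair bet against Learner's forecast, less the penalty $B_\phi$. The stake is $\nabla\phi(f)-\nabla\phi(p)$. Since $\nabla\phi$ is unknown, we replace it by a random vector field and choose forecasts that prevent the average capital from growing.

\subsection{The Strategy}

We use the following form of a lemma of Levin~\cite{Levin}.

\begin{lemma}[{\cite[Lemma~8]{CKZV}}]\label{lem:levin}
Let $q\colon D\times\Omega\to\RR$ be continuous in its first argument, and let $q_0\in\RR$. If $\E_pq(p,\omega)\le q_0$ for all $p\in D$, then there is $p\in D$ such that $q(p,\omega)\le q_0$ for all $\omega\in\Omega$.
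\end{lemma}

For $v\in\RR^d$, let $V_p(v)=\E_p\ip{v}{\omega-p}^2$. This is the variance of $\ip v\omega$, so $V_p(v)\le|v|^2$. Let $[v]$ be the projection of $v$ onto the ball of radius $1/2$ about the origin, and put
$$
b(v,p,\omega)=\ip{[v]}{\omega-p}-V_p([v]).
$$
The function $b$ is continuous and $|b|\le1$. Since $\e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:super}
\E_p\,\e^{b(v,p,\omega)}\le\bigl(1+V_p([v])\bigr)\e^{-V_p([v])}\le1.
\end{equation}

For $k\in\mathbb{Z}^d$, let $\chi_k(x)=\cos\ip kx+\sin\ip kx$. For positive integers $s$, $M$, and $A$, define the random field
$$
G(x)=A^{-1/2}\sum_{0<|k|\le M}|k|^{-s}\chi_k(x)\,Y_k,
$$
where $Y_k$ are independent standard Gaussian vectors in $\RR^d$. If $2s>d$, we also allow $M=\infty$. The series then converges in mean square, and its sum is mean-square continuous in~$x$. Averaging over the field, define
$$
Q_T^{s,M,A}(\theta)=\E\exp\sum_{t=1}^Tb\bigl(G(f_t^\theta)-G(p_t),\,p_t,\,\omega_t\bigr).
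$$

Let $P_0$ be a distribution on $\Theta$. Put $w_j=1/(2j(j+1))$ and $w_\infty=1/2$, and let
$$
Q_T=\sum_{\theta,s,M,A}P_0(\theta)\,w_sw_Mw_A\,Q_T^{s,M,A}(\theta),
$$
so that $Q_0\le1$. Regard $Q_T$ as a function of $(p_T,\omega_T)$, with all earlier moves fixed. Each $Q_T^{s,M,A}(\theta)$ is continuous in $p_T$ by bounded convergence and is at most $\e^T$. Hence $Q_T$ is continuous in $p_T$. By~\eqref{eq:super}, its expectation over $\omega_T$ under $p_T$ is at most $Q_{T-1}$; that is, $Q$ is a supermartingale.

At step $T$, Learner chooses $p_T$ such that $Q_T\le Q_{T-1}$ for every outcome. Lemma~\ref{lem:levin} shows that this is possible. On every play, and for all values of the indices, we obtain
\begin{equation}\label{eq:capital}
\ln Q_T^{s,M,A}(\theta)\le\ln\frac1{P_0(\theta)}+\ln\frac1{w_sw_Mw_A}.
\end{equation}

\subsection{Two Properties of Smooth Loss Functions}

The first property is that the penalty in~\eqref{eq:identity} dominates the variance of the bet.

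\begin{lemma}\label{lem:variance}
If $\lambda_\phi\in\LL_1$ and $u=\nabla\phi(f)-\nabla\phi(p)$, then $V_p(u)\le3d\,B_\phi(p,f)$.
\end{lemma}
\begin{proof}
The gradient of $\phi$ is $d$-Lipschitz, so $|\ip u{\omega-p}|\le2d$. With $\tau=1/(2d)$, the numbers $p(\omega)(1+\tau\ip u{\omega-p})$ form a distribution. Its mean is $q=p+\tau\Sigma u$, where $\Sigma$ is the covariance matrix of $\omega$ under~$p$. The eigenvalues of $\Sigma$ are at most $1$, so $\ip u{q-p}=\tau V_p(u)$ and $|q-p|^2\le\tau^2V_p(u)$. Now
$$
\phi(f)+\ip{\nabla\phi(f)}{q-f}\le\phi(q)\le\phi(p)+\ip{\nabla\phi(p)}{q-p}+\tfrac d2|q-p|^2.
$$
Rearranging gives $B_\phi(p,f)\ge(\tau-d\tau^2/2)V_p(u)\ge V_p(u)/(3d)$.
\end{proof}

\begin{remark}
Let $\eta=1/(3d)$. The lemma, the identity~\eqref{eq:identity}, and the calculation in~\eqref{eq:super} give $\E_p\e^{\eta(\lambda(p,\omega)-\lambda(f,\omega))}\le1$ for $\lambda\in\LL_1$. Applying Lemma~\ref{lem:levin} to a mixture over $f$ shows that every $\lambda\in\LL_1$ is $\eta$-mixable.
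\end{remark}

The second property is an approximation result of Jackson type, proved in the Appendix.

\begin{lemma}\label{lem:fourier}
For every $\lambda_\phi\in\LL_s$ and every integer $M\ge1$, there are vectors $a_k\in\RR^d$, $0<|k|\le M$, such that $\sum_k|k|^{2s}|a_k|^2\le C$ and the field $g=\sum_k\chi_ka_k$ satisfies
$$
\bigl|(g(f)-g(p))-(\nabla\phi(f)-\nabla\phi(p))\bigr|\le CM^{-s}\min(1,M|f-p|)
$$
for all $p,f\in D$.
\end{lemma}

\subsection{The Regret Bound}

We now show that a large regret forces a large capital. In the next lemma, $L$ is a parameter of the analysis only.

\begin{lemma}\label{lem:regret}
There are $\eta>0$ and $C_1$, depending only on $d$ and $s$, such that for every play, every $\lambda_\phi\in\LL_s$, all positive integers $M$ and $A$, and every real $L\ge1$,
\begin{multline}\label{eq:regret}
R_T(\lambda_\phi,\theta)\le\frac1\eta\ln Q_T^{s,M,A}(\theta)+C_1(A+L^d)\\
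+\sum_{t=1}^T\Bigl(C_1\delta(r_t)+C_1\nu(r_t)-\tfrac12B_\phi(p_t,f_t^\theta)\Bigr),
\end{multline}
where $r_t=|f_t^\theta-p_t|$ and
$$
\delta(r)=M^{-s}\min(1,Mr),\qquad
\nu(r)=\frac1A\sum_{0<|k|\le M}\frac{\min(1,|k|^2r^2)}{\max(|k|,L)^{2s}}.
$$
\end{lemma}
\begin{proof}
First we estimate the effect of noise on $b$. Let $|v|\le1/4$, and let $\xi$ be a random vector with mean zero. We have
$$
\bigl|[v+\xi]-(v+\xi)\bigr|\le\max(0,|\xi|-1/4)\le|\xi|^2.
$$
Also $\E V_p([v+\xi])\le\E V_p(v+\xi)\le V_p(v)+\E|\xi|^2$. Therefore, for fixed $p$ and $\omega$,
\begin{equation}\label{eq:noise}
\E\,b(v+\xi,p,\omega)\ge\ip v{\omega-p}-V_p(v)-3\,\E|\xi|^2.
\end{equation}

Take $a_k$ and $g$ from Lemma~\ref{lem:fourier}. The increments of $g$ on $D$ are bounded by a constant. So we can fix $\eta\le1/(12d)$, depending only on $d$ and $s$, such that $\eta|g(f)-g(p)|\le1/4$.

Let $\Pi$ be the joint law of the coefficients of $\chi_k$ in $G$. Let $\Pi'$ be the law under which these coefficients are independent Gaussian vectors with means $\eta a_k$, whose coordinates are independent with variance $A^{-1}\max(|k|,L)^{-2s}$. The formula for the Kullback--Leibler divergence between Gaussian laws gives
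\begin{equation}\label{eq:kl}
\mathrm{KL}(\Pi'\|\Pi)\le\frac{A\eta^2}2\sum_k|k|^{2s}|a_k|^2+ds\sum_{0<|k|<L}\ln\frac L{|k|}\le C(A+L^d),
\end{equation}
because the last sum equals $\int_1^L\#\{k:0<|k|\le y\}\,y^{-1}\,\mathrm{d}y$. By Jensen's inequality,
\begin{equation}\label{eq:dv}
\ln Q_T^{s,M,A}(\theta)\ge\sum_{t=1}^T\E_{\Pi'}\,b\bigl(G(f_t^\theta)-G(p_t),p_t,\omega_t\bigr)-\mathrm{KL}(\Pi'\|\Pi).
\end{equation}

Consider one term of this sum and drop the indices. Put $u=\nabla\phi(f)-\nabla\phi(p)$ and $\tilde u=g(f)-g(p)$. Under $\Pi'$ we have $G(f)-G(p)=\eta\tilde u+\xi$, where $\xi$ has mean zero. Since $|\chi_k(f)-\chi_k(p)|\le C\min(1,|k|r)$, we have $\E|\xi|^2\le C\nu(r)$. Furthermore, $|\tilde u-u|\le C\delta(r)$ and $\delta(r)\le1$, so $V_p(\tilde u)\le2V_p(u)+C\delta(r)$. By~\eqref{eq:noise}, the term divided by $\eta$ is at least
$$
\ip u{\omega-p}-2\eta V_p(u)-C\delta(r)-C\nu(r).
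$$
Lemma~\ref{lem:variance} gives $2\eta V_p(u)\le B_\phi(p,f)/2$. By~\eqref{eq:identity}, the last expression is therefore at least
$$
\lambda_\phi(p,\omega)-\lambda_\phi(f,\omega)+\tfrac12B_\phi(p,f)-C\delta(r)-C\nu(r).
$$
Substituting this and~\eqref{eq:kl} into~\eqref{eq:dv} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a deterministic strategy for Learner, depending only on $d$ and $P_0$, such that on every play, for all $T\ge2$, $\theta\in\Theta$, $s\ge1$, and $\kappa\in(0,1)$,
\begin{align*}
\sup_{\lambda\in\LL_s}R_T(\lambda,\theta)&\le C\Bigl(\ln\frac1{P_0(\theta)}+\rho_s(T)\Bigr),\\
\sup_{\lambda\in\LL_{s,\kappa}}R_T(\lambda,\theta)&\le C\Bigl(\ln\frac1{P_0(\theta)}+\rho^*_s(T)\Bigr).
\end{align*}
\end{theorem}
\begin{proof}
We combine~\eqref{eq:capital} with~\eqref{eq:regret}. In all cases but the last, $M$ and $A$ are polynomially bounded in $T$, so the weights $w_sw_Mw_A$ contribute at most $C\ln T$, which is within the stated bounds. It remains to estimate the sum $W$ of all terms on the right-hand side of~\eqref{eq:regret} except the first. Put $S_j(M)=\sum_{0<|k|\le M}|k|^{-2j}$. This sum is at most $CM^{d-2j}$, $C\ln(2M)$, or $C$, according as $2j$ is less than, equal to, or greater than~$d$.

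\emph{The class $\LL_s$ with $2s\le d$.} Take $L=1$, $M=\lceil T^{1/d}\rceil$, and $A=\lceil\sqrt{TS_s(M)}\,\rceil$. Since $\nu\le S_s(M)/A$ and $\delta\le M^{-s}$,
$$
W\le C\bigl(\sqrt{TS_s(M)}+T^{1-s/d}\bigr)\le C\rho_s(T).
$$

\emph{The class $\LL_s$ with $2s>d$.} Take $L=T^{1/(d+2s)}$, $M=T$, and $A=\lceil L^d\rceil$. Then $\nu\le CL^{d-2s}/A\le CL^d/T$ and $\delta\le1/T$. Hence $W\le CL^d=C\rho_s(T)$.

\emph{The class $\LL_{s,\kappa}$.} The case $s=1$ is already covered, so let $s\ge2$. Take $L=1$. Then $\nu(r)\le r^2S_{s-1}(M)/A$ and $\delta(r)\le M^{1-s}r$. For any $A\ge8C_1S_{s-1}(M)/\kappa$, the $t$th summand in~\eqref{eq:regret} is at most
$$
C_1M^{1-s}r_t-\kappa r_t^2/8\le CM^{2-2s}.
$$
Hence $W\le C(A+TM^{2-2s})$. If $2(s-1)\le d$, take $M=\lceil T^{1/d}\rceil$ and the least admissible $A$. This gives $W\le C\rho_s^*(T)$.

Finally, let $2(s-1)>d$. Then one constant $A$ is admissible for all~$M$. For a fixed play, $Q_T^{s,M,A}(\theta)\to Q_T^{s,\infty,A}(\theta)$ as $M\to\infty$, by bounded convergence. Passing to the limit in~\eqref{eq:regret} gives
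$$
R_T(\lambda_\phi,\theta)\le\eta^{-1}\ln Q_T^{s,\infty,A}(\theta)+C.
$$
The weight $w_sw_\infty w_A$ does not depend on $T$, so~\eqref{eq:capital} completes the proof.
\end{proof}

\section{Lower Bounds for Smooth Loss Functions}
\label{sec:lower}

\subsection{Two Experts and Two Loss Functions}

We would like to choose a loss function that rewards an expert for the particular outcomes that occurred. Learner may collect the same reward by imitating that expert. We therefore use two opposite perturbations of one loss function, whose effects on Learner cancel.

Fix a closed axis-parallel cube $I$ in the interior of $D$, with side $\ell<1$ depending only on~$d$. Let $x_t\in I$ and $x'_t\in D$, $t=1,\dots,T$, be fixed points, and let the outcomes $\omega_t$ be independent with means $x_t$. For a smooth function $\psi$, put
$$
Z(\psi)=\sum_{t=1}^T\ip{\nabla\psi(x'_t)-\nabla\psi(x_t)}{\omega_t-x_t},\qquad
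U(\psi)^2=\sum_{t=1}^T|\nabla\psi(x'_t)-\nabla\psi(x_t)|^2.
$$
The covariance matrices of $\omega_t$ are uniformly positive definite. Hence $cU^2\le\E Z^2\le U^2$ and $\E Z^4\le7U^4$. H\"older's inequality then gives
\begin{equation}\label{eq:moment}
\E|Z(\psi)|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge c\,U(\psi).
\end{equation}

\begin{lemma}\label{lem:two}
Let $\phi_0$ be smooth and convex. Let $\Psi=-\Psi$ be a finite set of smooth functions such that $\lambda_{\phi_0+\psi}\in\LL$ for all $\psi\in\Psi$. Then
$$
2\,\Val(\LL,2,T)\ge\frac12\,\E\max_{\psi\in\Psi}Z(\psi)-\sum_{t=1}^TB_{\phi_0}(x_t,x'_t).
$$
\end{lemma}
\begin{proof}
Let $f_t^1=x_t$ and $f_t^2=x'_t$, and put $B(\psi)=\sum_tB_\psi(x_t,x'_t)$. By linearity and~\eqref{eq:identity}, whatever Learner does,
$$
R_T(\lambda_{\phi_0-\psi},1)+R_T(\lambda_{\phi_0+\psi},2)
=R_T(\lambda_{\phi_0},1)+R_T(\lambda_{\phi_0},2)+Z(\psi)-B(\psi).
$$
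For each outcome sequence, choose $\psi$ maximizing $Z(\psi)-B(\psi)$. This choice does not depend on Learner's random bits. So the expectation of the left-hand side is at most twice the worst-case expected regret of his strategy.

Since $\lambda_{\phi_0}$ is proper, the first two terms on the right have expectations at least $0$ and $-\sum_tB_{\phi_0}(x_t,x'_t)$. By the symmetry of $\Psi$, the rest has expectation $y=\E\max_\psi|Z(\psi)-B(\psi)|$. Since $\E Z(\psi)=0$, we have $\max_\psi|B(\psi)|\le y$. Therefore $\E\max_\psi Z(\psi)\le2y$.
\end{proof}

If a construction uses fewer than $T$ steps, we take $x'_t=x_t$ at the remaining ones; they contribute nothing to the bound.

Our perturbations are sums of bumps. Fix a smooth function $\zeta$ with compact support in $(0,1)$ that equals $1$ on $[1/8,7/8]$, and put
$$
\beta(u)=u_1u_2\prod_{i=1}^d\zeta(u_i).
$$
For a cube $J=z+[0,\epsilon]^d\subseteq I$, let $\beta_J(x)=\epsilon^{s+1}\beta((x-z)/\epsilon)$. Its derivatives of order $i\le s+2$ are bounded by $C\epsilon^{s+1-i}$. Call $z+[\epsilon/4,\epsilon/2]^d$ the \emph{core} of $J$. For $x$ in the core and $0\le r\le\epsilon/4$,
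\begin{equation}\label{eq:core}
|\nabla\beta_J(x)|\ge\epsilon^s/4,\qquad
\nabla\beta_J(x+re_2)-\nabla\beta_J(x)=\epsilon^{s-1}r\,e_1.
\end{equation}
Below, $\gamma>0$ is a sufficiently small constant, and $\gamma'>0$ is a constant sufficiently small compared with~$\gamma$.

\subsection{Perturbations on One Scale}

\begin{lemma}\label{lem:one}
For all $T$,
\begin{itemize}
\item[\rm(a)] $\Val(\LL_{1,\kappa},2,T)\ge cT^{1-1/d}$, and $\Val(\LL_{s,\kappa},2,T)\ge cT^{1-2(s-1)/d}$ if $s\ge2$;
\item[\rm(b)] $\Val(\LL_s,2,T)\ge c\max\bigl(T^{1-s/d},\,T^{d/(d+2s)}\bigr)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $m$ and $n$ be positive integers with $m^dn\le T$. Divide $I$ into $m^d$ cubes $J$ of side $\epsilon=\ell/m$. Spend $n$ steps on each cube, with $x_t$ its centre and $x'_t=x_t+re_2$, where $0<r\le\epsilon/4$. Let $\Psi$ consist of all sums $\gamma\sum_J\pm\beta_J$, and put $\alpha=\gamma\epsilon^{s-1}$. By~\eqref{eq:moment} and~\eqref{eq:core},
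\begin{equation}\label{eq:gain}
\E\max_{\psi\in\Psi}Z(\psi)=\gamma\sum_J\E|Z(\beta_J)|\ge c\,\alpha r\,m^d\sqrt n,
\end{equation}
where $c$ does not depend on~$\gamma$.

(a) Take $\phi_0(x)=(1+\kappa)|x|^2/4$. The derivatives of $\psi\in\Psi$ of orders up to $s+1$ are bounded by $C\gamma$, so $\lambda_{\phi_0+\psi}\in\LL_{s,\kappa}$. With $m=\lfloor T^{1/d}\rfloor$ and $n=1$, Lemma~\ref{lem:two} gives
$$
2\,\Val(\LL_{s,\kappa},2,T)\ge m^d\bigl(c\gamma\epsilon^{s-1}r-r^2\bigr).
$$
Choose $r=\gamma'\epsilon$ if $s=1$, and $r=\gamma'\epsilon^{s-1}$ if $s\ge2$.

(b) We now make $\phi_0$ almost linear on each segment $[x_t,x'_t]$. Let $\zeta_0\colon\RR\to[0,1]$ be a smooth function of period $1$ that vanishes on $[1/4,3/4]$ and equals $1$ on $[-1/8,1/8]$. Let $C_0$ bound the operator norm of $\nabla^2\beta$, and let $z_0$ be the least second coordinate of a point of~$I$. Define
$$
\phi_0(u)=\frac14\sum_{i\ne2}u_i^2+h(u_2),\qquad
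h''(z)=4C_0^2\alpha^2+C_0\alpha\,\zeta_0\Bigl(\frac{z-z_0}\epsilon\Bigr).
$$
For $\psi\in\Psi$, the operator norm of $\nabla^2\psi$ is at most $C_0\alpha$, and we may assume $C_0\alpha\le1/4$. Since $\beta$ is linear in its second argument on $[1/8,7/8]$, we also have $|\partial_2^2\psi(u)|\le C_0\alpha\,\zeta_0((u_2-z_0)/\epsilon)$. Write $v\in\RR^d$ as $v'+v_2e_2$ with $v'$ orthogonal to~$e_2$. Then
$$
\ip v{\nabla^2(\phi_0+\psi)\,v}\ge\tfrac14|v'|^2-2C_0\alpha|v'||v_2|+4C_0^2\alpha^2v_2^2
=\bigl(\tfrac12|v'|-2C_0\alpha|v_2|\bigr)^2,
$$
so $\phi_0+\psi$ is convex. The derivatives of $h$ and $\psi$ of orders $2,\dots,s+1$ are bounded by $C\gamma$. Hence $\lambda_{\phi_0+\psi}\in\LL_s$.

Take $r=\epsilon/4$. The term with $\zeta_0$ vanishes on $[x_t,x'_t]$, so $B_{\phi_0}(x_t,x'_t)=2C_0^2\alpha^2r^2$. By Lemma~\ref{lem:two} and~\eqref{eq:gain},
$$
2\,\Val(\LL_s,2,T)\ge m^d\bigl(cy-2C_0^2y^2\bigr),\qquad
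y=\alpha r\sqrt n=\frac{\gamma\ell^s\sqrt n}{4m^s}.
$$
If $n\le m^{2s}$ and $\gamma$ is small, the right-hand side is at least a constant times $m^{d-s}\sqrt n$. Taking $m=\lfloor T^{1/d}\rfloor$ and $n=1$ gives the first bound. Taking $m=\lfloor T^{1/(d+2s)}\rfloor$ and $n=m^{2s}$ gives the second.
\end{proof}

Part~(b) needs two directions: the experts disagree along $e_2$, where the penalty is small, while the resulting bet is along~$e_1$. It is thus specific to three or more outcomes.

\subsection{Perturbations on Many Scales}

In the borderline cases, many scales contribute equally. Let $\mathcal D_j$ be the partition of $I$ into $2^{jd}$ cubes of side $\epsilon_j=\ell2^{-j}$. A sum of bumps from $H$ levels may have derivatives of order $s+1$ of size $H$. The next lemma, proved in the Appendix, reduces this to $\sqrt H$ by discarding a small fraction of the bumps.

\begin{lemma}\label{lem:stop}
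Let $\delta\in(0,1)$, and let signs $\tau_J\in\{-1,1\}$ be assigned to all cubes of $H$ consecutive partitions $\mathcal D_j$. One can replace at most a fraction $\delta$ of the signs in each partition by zeros so that all derivatives of order $s+1$ of $\sum_J\tau_J\beta_J$ are bounded by $C\sqrt{H/\delta}$.
\end{lemma}

\begin{lemma}\label{lem:many}
For all sufficiently large $T$,
\begin{itemize}
\item[\rm(a)] if $2s=d$, then $\Val(\LL_s,2,T)\ge c\sqrt{T\ln T}$, and for $s=1$ the same holds for $\LL_{1,\kappa}$;
\item[\rm(b)] if $2(s-1)=d$, then $\Val(\LL_{s,\kappa},2,T)\ge c\ln T$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\bar\epsilon=T^{-1/(d+2)}$. We use the levels $j$ with $T^{-1/(d+1)}\le\epsilon_j\le\bar\epsilon$; their number is $H\asymp\ln T$. Let $x_t$ run through the centres of the cubes of the finer partition $\mathcal D_{j^*}$, where $j^*=\lfloor d^{-1}\log_2T\rfloor$, and let $x'_t=x_t+re_2$. In case~(a), put $r=\bar\epsilon$ and $\Lambda=\sqrt T$. In case~(b), put $r=\gamma'\sqrt{H/T}$ and $\Lambda=r\sqrt T$. For large $T$ we have $x'_t\in D$.

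Consider a cube $J\in\mathcal D_j$ at one of our levels. At least $cT\epsilon_j^d$ points $x_t$ lie in its core, and at most $CT\epsilon_j^d$ steps have $x_t$ or $x'_t$ in~$J$. In case~(a), $x'_t\notin J$ whenever $x_t$ is in the core. In case~(b), $r\le\epsilon_j/4$ for large~$T$. So~\eqref{eq:core} and the bounds on the derivatives of $\beta_J$ show that $U(\beta_J)^2$ is of order $T\epsilon_j^{d+2s}$ in case~(a), and of order $Tr^2\epsilon_j^{d+2s-2}$ in case~(b). In both cases $U(\beta_J)\asymp\Lambda2^{-jd}$. By~\eqref{eq:moment},
\begin{equation}\label{eq:level}
\E\sum_{J\in\mathcal D_j}|Z(\beta_J)|\ge c\Lambda,\qquad
\E\sum_{J\in\mathcal D_j}Z(\beta_J)^2\le C\Lambda^22^{-jd}.
\end{equation}

Apply Lemma~\ref{lem:stop} to the signs of $Z(\beta_J)$. By the Cauchy--Schwarz inequality, the discarded cubes contribute at most $C\sqrt\delta\,\Lambda$ to the first expectation in~\eqref{eq:level}. Fix a constant $\delta$ for which this is at most $c\Lambda/2$. The resulting function $\psi=\gamma H^{-1/2}\sum_J\tau_J\beta_J$, which depends on the outcomes, satisfies
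$$
\E Z(\psi)\ge c\gamma\sqrt H\,\Lambda.
$$
Its derivatives of order $i\le s+1$ are bounded by $C\gamma\bar\epsilon^{\,s+1-i}$. For $i=s+1$ this is Lemma~\ref{lem:stop}, and for $i\le s$ it follows by summing a geometric series over the levels. Let $\Psi$ consist of the functions $\pm\psi$ for all outcome sequences.

(a) Take $\phi_0(x)=\bar\epsilon^{\,s-1}(1+\kappa)|x|^2/4$, with $\kappa=1/2$ for the statement about~$\LL_s$. For small $\gamma$, all $\lambda_{\phi_0+\psi}$ belong to $\LL_s$, and to $\LL_{1,\kappa}$ if $s=1$. We have $\sum_tB_{\phi_0}(x_t,x'_t)\le T\bar\epsilon^{\,s+1}=\sqrt T$. Lemma~\ref{lem:two} gives the lower bound $c\gamma\sqrt{TH}-\sqrt T$.

(b) Take $\phi_0(x)=(1+\kappa)|x|^2/4$. Then all $\lambda_{\phi_0+\psi}$ belong to $\LL_{s,\kappa}$. Lemma~\ref{lem:two} gives the lower bound $c\gamma r\sqrt{TH}-Tr^2=\gamma'(c\gamma-\gamma')H$.
\end{proof}

\subsection{The Minimax Regret}

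We can now combine the bounds.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $s\ge1$ be integers, and let $\kappa\in(0,1)$. For all $N\ge2$ and $T\ge2$,
\begin{align*}
\Val(\LL_s,N,T)&\asymp\min(T,\ln N)+\rho_s(T),\\
\Val(\LL_{s,\kappa},N,T)&\asymp\min(T,\ln N)+\rho_s^*(T),
\end{align*}
where $\rho_s$ and $\rho_s^*$ are given by~\eqref{eq:rho} and~\eqref{eq:rhostar}.
\end{theorem}
\begin{proof}
By~\eqref{eq:identity}, the regret never exceeds $2dT$. Together with Theorem~\ref{thm:upper} for the uniform $P_0$, this gives the upper bounds.

For $\phi(x)=|x|^2/2$ we have $\lambda_\phi(p,\omega)=(|p-\omega|^2-|\omega|^2)/2$, and this loss function belongs to both classes. Let $m=\min(T,\lfloor\log_2N\rfloor)$. Draw the first $m$ outcomes independently and uniformly from $\{0,e_1\}$, and let the others be~$0$. For each of the $2^m$ possible sequences, let one expert forecast it with certainty. Learner's expected regret to the correct expert is at least $m/8$. Hence both minimax regrets are at least $c\min(T,\ln N)$.

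The minimax regret is non-decreasing in $N$, since experts can be duplicated. So Lemmas~\ref{lem:one} and~\ref{lem:many} give the lower bounds $c\rho_s(T)$ and $c\rho_s^*(T)$, except when $\rho_s^*=1$ or $T$ is below a constant. In those cases the bound $m/8\ge1/8$ suffices.
\end{proof}

\begin{remark}
We have not optimized the dependence of the constants on $d$, $s$, and $\kappa$, and we make no claim about the computational efficiency of the strategy. The three-outcome construction in Theorem~\ref{thm:mix} uses doubly exponentially small probabilities. We have not determined the minimax regret for $\LL_{\mathrm{mix}}$ with exactly three outcomes when such forecasts are forbidden.
\end{remark}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
The field $F=\nabla\phi-\nabla\phi(0)$ and its weak derivatives up to order $s$ are bounded on $D$ by a constant. Stein's extension theorem~\cite[Chapter~VI, Theorem~5]{Stein} provides a bounded extension operator from $W^{s,\infty}$ on a bounded Lipschitz domain to $W^{s,\infty}(\RR^d)$. Extend $F$, and multiply it by a fixed smooth function that equals $1$ on $D$ and is supported in $(-\pi,\pi)^d$. Then continue it $2\pi$-periodically. The result, still denoted by $F$, has weak derivatives up to order $s$ bounded by~$C$.

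The functions $\chi_k$ form an orthonormal basis for the uniform distribution on the torus. By Parseval's identity, the coefficients $\hat F_k\in\RR^d$ of $F$ in this basis satisfy $\sum_k|k|^{2s}|\hat F_k|^2\le C$.

Fix a smooth even function $m\colon\RR^d\to[0,1]$ that is supported in the unit ball and equals $1$ near the origin. It is the Fourier transform of a rapidly decreasing function $K$ with $\int K=1$, all of whose moments of positive order vanish. Put
$$
F_M(x)=\int F(x-z/M)K(z)\,\mathrm{d}z=\sum_{|k|\le M}m(k/M)\chi_k(x)\hat F_k.
$$
Expand $F(x-z/M)$ about $x$ to order $s-1$. The remainder is at most $C|z/M|^s$, and the terms of positive order integrate to zero. Hence $|F_M-F|\le CM^{-s}$.

The first derivatives of $F_M-F$ are bounded by $CM^{1-s}$. For $s\ge2$ this is the same argument applied to the first derivatives of $F$, and for $s=1$ it follows from $\int|K|<\infty$. Thus the increment of $F_M-F$ between $p$ and $f$ is at most $C\min(M^{-s},M^{1-s}|f-p|)$. Take $a_k=m(k/M)\hat F_k$; the term with $k=0$ does not affect increments.
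\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
We process the levels from coarse to fine. Let $\Delta_j$ be the vector of all derivatives of order $s+1$ of $\sum_{J\in\mathcal D_j}\tau_J\beta_J$. Let $F_j$ be the sum of $\Delta_i$ over the levels $i\le j$ in use, and let it be zero before the first level.

The following facts hold whichever signs are replaced by zeros. The field $\Delta_j$ is bounded by $C$ and has Lipschitz constant at most $C/\epsilon_j$. Its integral over each $J\in\mathcal D_j$ is zero, because $\beta_J$ is compactly supported inside~$J$. Summing the Lipschitz constants shows that $F_{j-1}$ varies by at most $C$ on each $J\in\mathcal D_j$. Therefore
$$
\Bigl|\int_J\ip{F_{j-1}}{\Delta_j}\Bigr|\le C\,\mathrm{vol}(J).
$$
So the mean of $|F_j|^2$ over $I$ exceeds that of $|F_{j-1}|^2$ by at most a constant $C_2$, and it is always at most $C_2H$.

At level $j$, replace $\tau_J$ by zero if the mean of $|F_{j-1}|^2$ over $J$ exceeds $C_2H/\delta$. By Markov's inequality, this affects at most a fraction $\delta$ of the cubes. On these cubes, $F_j=F_{j-1}$. On any other cube, $|F_{j-1}|\le\sqrt{C_2H/\delta}$ at some point, and hence $|F_j|\le\sqrt{C_2H/\delta}+C$ at every point. By induction on $j$, the last bound holds throughout $I$ at every level. Outside $I$ all the bumps vanish.
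\end{proof}

\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem{BL} S.~Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Annals of Applied Probability}, 31, 2021.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CKZV} A.~Chernov, Y.~Kalnishkan, F.~Zhdanov, and V.~Vovk. Supermartingales in prediction with expert advice. \emph{Theoretical Computer Science}, 411:2647--2669, 2010. Numbering follows the arXiv version.

\bibitem{CV} A.~Chernov and V.~Vovk. Prediction with expert evaluators' advice. In \emph{ALT}, 2009.

\bibitem{FLMS} R.~Frongillo, H.~Luo, N.~A.~Mehta, and J.~Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.

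\bibitem{GJRR} S.~Garg, C.~Jung, O.~Reingold, and A.~Roth. Oracle efficient online multicalibration and omniprediction. In \emph{SODA}, 2024.

\bibitem{GHKRW} P.~Gopalan, L.~Hu, M.~P.~Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

\bibitem{GKRSW} P.~Gopalan, A.~T.~Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. In \emph{ITCS}, 2022.

\bibitem{HTY} L.~Hu, K.~Tian, and C.~Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. Preprint, 2026.

\bibitem{Isermann} H.~Isermann. Proper efficiency and the linear vector maximum problem. \emph{Operations Research}, 22:189--191, 1974.

\bibitem{KN} S.~M.~Kakade and A.~Y.~Ng. Online bounds for Bayesian algorithms. In \emph{NIPS}, 2004.

\bibitem{KLST} R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng. U-calibration: forecasting for an unknown agent. In \emph{COLT}, 2023.

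\bibitem{Levin} L.~A.~Levin. Uniform tests of randomness. \emph{Soviet Mathematics Doklady}, 17:337--340, 1976.

\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem{LLR} J.~Liu, H.~Luo, and L.~J.~Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

\bibitem{LRS} J.~Lu, A.~Roth, and M.~Shi. Sample efficient omniprediction and downstream swap regret for non-linear losses. Preprint, 2025.

\bibitem{LSS} H.~Luo, S.~Senapati, and V.~Sharan. Optimal multiclass U-calibration error and beyond. In \emph{NeurIPS}, 2024.

\bibitem{OKK} P.~Okoroafor, R.~Kleinberg, and M.~P.~Kim. Near-optimal algorithms for omniprediction. In \emph{FOCS}, 2025.

\bibitem{RS} A.~Rakhlin and K.~Sridharan. Online non-parametric regression. In \emph{COLT}, 2014.

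\bibitem{Savage} L.~J.~Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 66:783--801, 1971.

\bibitem{Stein} E.~M.~Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{Vovk} V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 56:153--173, 1998.

\end{thebibliography}

\end{document}
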